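# Path-complete $p$-dominant asymptotically linear systems: invariant manifolds and an exceptional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-complete $p$-dominance uses a family of quadratic cones to separate $p$ slow directions from $n-p$ fast ones. When the cones vary with the state of a nonlinear system, they give no direct comparison between distant trajectories. We determine when they still force $p$-dimensional behavior. We consider switching systems on $\mathbb R^n$ whose modes are asymptotically linear diffeomorphisms, and which are path-dominant on the whole space with rates at most one. If $p=1$ or $p\le n-2$, every trajectory converges exponentially to a trajectory on an invariant, time-varying $C^1$ manifold homeomorphic to $\mathbb R^p$. In the remaining case $p=n-1\ge2$, this holds for uniformly volume-contracting systems and fails in general.

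## I. INTRODUCTION

Many high-dimensional models of switches and oscillators behave like systems with one or two states. Dominance theory explains this by a matrix inequality. Suppose that a vector field $f$ satisfies
$$Df(x)^\top P+P\,Df(x)+2\lambda P\preceq-\varepsilon I$$
on $\mathbb R^n$, where $\lambda\ge0$ and $P$ has $p$ negative and $n-p$ positive eigenvalues. Then its compact limit sets embed in $\mathbb R^p$ [1]. For $p=2$, this gives a Poincaré–Bendixson theorem, which goes back to Smith [2]; see also [3]. Similar cone conditions yield inertial manifolds [4], [5]. These results rest on a cone inequality for the *difference of two trajectories*. In [1], it is obtained by integration along a segment, which uses the fact that $P$ does not depend on $x$.

Berger, Forni and Jungers [6] replaced the single cone by a family of cones indexed by the states of an automaton, with multistability and oscillations as their motivation. For switching *linear* systems, such families characterize the existence of a dominated splitting [7]. They have also been used to certify hyperbolicity of invariant sets of nonlinear maps [8]. But hyperbolic sets can be chaotic, so a splitting of the linearization does not by itself give a reduced model.

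This paper asks whether a family of cones reduces the dimension of a *nonlinear* system. For $p=0$, the answer is known: a state-dependent contraction metric is as good as a constant one [9]. For $p\ge1$, there is no distance to integrate, and distant cones may point in unrelated directions.

We answer the question for systems that are asymptotically linear: each mode is a diffeomorphism at bounded distance from an invertible linear map, and its Jacobian converges to that map at infinity. The class includes sampled Lur'e systems with smooth saturations of observable outputs. The certificate must hold on all of $\mathbb R^n$, with rates at most one. Nothing else is assumed about the cones.

- If $p=1$ or $p\le n-2$, there is a globally attracting invariant $C^1$ manifold homeomorphic to $\mathbb R^p$ (Theorem 3). In particular, $2$-dominant flows of this class obey the Poincaré–Bendixson theorem when $n\ge4$.
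- If $p=n-1\ge2$, the same is true under uniform volume contraction. Without it, there is a counterexample in each such dimension (Theorem 6). For $n=3$, it violates the Poincaré–Bendixson theorem.

The main step is topological. The fast directions are tangent to a foliation by $(n-p)$-dimensional leaves. When $n-p\ge2$, a leaf has only one end. We deduce that a foliation that is a product near infinity is a product everywhere, whatever the cones do in a bounded region.

The local theory that we use is classical [10]. The global argument is in the spirit of Reeb stability [11], and of product structure theorems for partially hyperbolic maps of tori [12]. The counterexample adapts a gluing of Franks and Williams [13].

Section II defines path-dominance for nonlinear systems and collects its local consequences. Section III proves the reduction theorem. Section IV treats the exceptional dimension, and Section V concludes.

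## II. PATH-DOMINANT NONLINEAR SYSTEMS

### A. Systems and certificates

Consider the switching system
$$x(t+1)=F_{\sigma(t)}(x(t)),\qquad x(t)\in\mathbb R^n,\quad \sigma\in\mathcal L. \tag{1}$$
Here $\Sigma$ is a finite alphabet and $\mathcal L\subseteq\Sigma^{\mathbb Z}$ is nonempty, closed and shift-invariant. For instance, $\mathcal L$ may be the language of an automaton. We write $\Phi_{s,t}$ for the map $x(s)\mapsto x(t)$. Throughout, $1\le p<n$ and $m=n-p$.

**Definition 1.** System (1) is *asymptotically linear* if each $F_i$ is a $C^1$ diffeomorphism of $\mathbb R^n$ and there are invertible matrices $A_i$ such that $F_i(x)-A_ix$ is bounded and $DF_i(x)\to A_i$ as $|x|\to\infty$. ⌟

In particular, $DF_i$ is uniformly continuous, and both $DF_i$ and its inverse are bounded.

**Example 1.** Consider the Lur'e system
$$\dot x=Ax+\textstyle\sum_j b_j\,\psi_j(c_j^\top x).$$
Assume that each $\psi_j$ is bounded and $C^1$, that $\psi_j'\to0$ at $\pm\infty$, and that each pair $(c_j^\top,A)$ is observable. Then the time-one map $F$ is asymptotically linear.

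Indeed, $x(t)=e^{At}x(0)+O(1)$ on $[0,1]$. Let $x(0)\to\infty$ with $x(0)/|x(0)|\to\xi$. The function $c_j^\top e^{At}\xi$ has finitely many zeros in $[0,1]$, so $\psi_j'(c_j^\top x(t))\to0$ for almost every $t$. Dominated convergence in the variational equation gives $DF\to e^A$. ⌟

Following the idea of [8], we let the automaton read the state as well as the mode. It has a finite set of states $Q$ and a finite set of transitions $d=(q_1,i,X,q_2)$, where $i\in\Sigma$ and $X\subseteq\mathbb R^n$ is a *guard*. It is *path-complete* if every bi-infinite trajectory of (1) is read by a path whose transition at time $t$ has mode $\sigma(t)$ and a guard containing $x(t)$.

**Definition 2.** System (1) is *path $p$-dominant* if there are a path-complete automaton, symmetric matrices $P_q$ with $p$ negative and $m$ positive eigenvalues, rates $\gamma_d\in(0,1]$, and $\varepsilon>0$ such that
$$DF_i(x)^\top P_{q_2}\,DF_i(x)-\gamma_d^2P_{q_1}\preceq-\varepsilon I \tag{2}$$
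for every transition $d=(q_1,i,X,q_2)$ and every $x\in X$. ⌟

For linear modes and guards $X=\mathbb R^n$, this is the criterion of [6], with the added requirement $\gamma_d\le1$.

**Remark 1.** Definition 2 covers any bounded state-dependent form $P(x)$ of the same inertia that satisfies, for some $\gamma\in(0,1]$,
$$DF_i(x)^\top P(F_i(x))\,DF_i(x)-\gamma^2P(x)\preceq-\varepsilon I.$$
Take a fine finite net in the range of $P$ as the set of states. For each pair of states and each mode, take as guard the set where (2) holds with rate $\gamma$ and margin $\varepsilon/2$. ⌟

### B. Fast subspaces and fast leaves

The results of this subsection are standard in substance. We give the arguments because we need uniform constants on a noncompact space, with rates that depend on the path.

Normalize so that $\|P_q\|\le1$ and $\varepsilon<1$. A *certificate* of margin $\varepsilon$ for matrices $M_t$ is a sequence $(P_t,\gamma_t)$, drawn from the finite lists above, such that
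$$M_t^\top P_{t+1}M_t-\gamma_t^2P_t\preceq-\varepsilon I.$$
Put $\Gamma_t=\gamma_0\cdots\gamma_{t-1}\le1$.

**Proposition 1.** Let the invertible matrices $M_t$, $t\ge0$, have a certificate of margin $\varepsilon$. Then $\xi_{t+1}=M_t\xi_t$ has an invariant splitting $\mathbb R^n=H_t\oplus V_t$, of dimensions $p$ and $m$, such that $\eta_t=\xi_t/\Gamma_t$ satisfies, for $t\ge s$,
$$|\eta_t|\le C\rho^{t-s}|\eta_s|\ \text{ on }V,\qquad |\eta_t|\ge C^{-1}\rho^{s-t}|\eta_s|\ \text{ on }H. \tag{3}$$
The constants $C$ and $\rho<1$, and a lower bound on the angle between $H_t$ and $V_t$, depend only on $\varepsilon$. The *fast subspace* $V_t$ does not depend on the certificate. ⌟

*Proof.* Let $w_t=\eta_t^\top P_t\eta_t$. Then $|w_t|\le|\eta_t|^2$ and $w_{t+1}\le w_t-\varepsilon|\eta_t|^2$. If $w_t\ge0$ for all $t$, then
$$\varepsilon|\eta_t|^2\le w_t\le(1-\varepsilon)^{t-s}|\eta_s|^2.$$
If $w_s\le0$, then for $t>s$,
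$$|\eta_t|^2\ge-w_t\ge\varepsilon(1+\varepsilon)^{t-s-1}|\eta_s|^2.$$
So the solutions of the first kind are exactly those with $\eta$ bounded. They form a subspace $V_0$ on which $P_0$ is positive definite, whence $\dim V_0\le m$.

The pull-back of the positive eigenspace of $P_k$ is an $m$-plane on which $w_0,\dots,w_k\ge0$. Any limit of these planes lies in $V_0$, so $\dim V_0=m$. Let $H_t$ be the image of the negative eigenspace of $P_0$. The form $P_t$ is nonpositive on $H_t$ and at least $\varepsilon|\cdot|^2$ on $V_t$, which bounds the angle.

Finally, suppose that two certificates give $V_0\ne V_0'$. Take $\xi\in V_0\setminus V_0'$ and $\xi'\in V_0'\setminus V_0$. Then $|\xi_t|/|\xi_t'|$ tends both to $0$ and to $\infty$, a contradiction. ∎

By (3), two $p$-planes that are uniformly transverse to $V_s$ have images at time $t$ within $O(\rho^{2(t-s)})$ of each other. For a bi-infinite sequence, the images of such planes therefore converge as $s\to-\infty$. From now on $H_t$ denotes this limit, and (3) holds on $\mathbb Z$.

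Apply this to $M_t=DF_{\sigma(t)}(x(t))$. We obtain planes $H_t(x)$ and $V_t(x)$ at $x=x(t)$, which also depend on $\sigma$. Add a fixed point $\infty$ to $\mathbb R^n$, with $DF_i(\infty)=A_i$. The set of sequences $(P_t,\gamma_t)$ is compact, and a limit of certificates is a certificate. Hence the linear system at $\infty$ has a certificate too.

The bound (3) passes to such limits, so $V_t$ is continuous on the compact space $\mathcal L\times(\mathbb R^n\cup\{\infty\})$. So is $H_t$, being the uniform limit of the images of $V_s^\perp$.

**Proposition 2.** For each $\sigma$ and $t$, there is a continuous foliation of $\mathbb R^n$ with $C^1$ leaves tangent to $V_t$. The dynamics maps leaves onto leaves. Let $d$ be the distance along leaves, infinite between different leaves. There is $r>0$, independent of $\sigma$ and $t$, such that:

(a) $d(x(t),y(t))\le C\rho^{t-s}d(x(s),y(s))$ for $t\ge s$;

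(b) every $x$ lies in a foliation chart whose plaque through $x$ contains a closed $m$-disc $D$ with $\{d(x,\cdot)\le r\}\subseteq D\subseteq\{d(x,\cdot)\le2r\}$;

(c) if $x_k\to x$, $y_k\to y$ and $d(x_k,y_k)$ is bounded, then $x$ and $y$ lie on one leaf;

(d) every $C^1$ curve tangent to $V_t$ stays in a leaf. ⌟

*Proof.* We work at time $0$. Write $x\sim y$ if $|x(t)-y(t)|=o(\Gamma_t)$, where $\Gamma_t$ comes from a certificate of $x(\cdot)$.

The difference of two trajectories solves the linear system with secant matrices
$$\textstyle\int_0^1DF_{\sigma(t)}\big(x(t)+\theta(y(t)-x(t))\big)\,d\theta.$$
Suppose that this difference tends to zero. For large $t$, the secant matrices are then invertible, and they admit every certificate of every trajectory asymptotic to $x(\cdot)$, with margin $\varepsilon/2$. By Proposition 1, $x\sim y$ means that the difference lies in their fast subspace, whichever certificate is used. Thus $\sim$ is an equivalence relation, preserved by the dynamics.

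The variable $\eta=(y(t)-x(t))/\Gamma_t$ evolves by
$$\eta\mapsto\gamma_t^{-1}DF_{\sigma(t)}(x(t))\,\eta+e_t(\eta).$$
Since $\Gamma_t\le1$, we have $De_t(\eta)\to0$ uniformly as $\eta\to0$. The linear part satisfies (3). The Hadamard–Perron theorem [10, Theorem 6.2.8] gives a $C^1$ disc $D(x)$, tangent to $V_0(x)$ at $x$, which is a graph of small slope over a ball of $V_0(x)$. Its points satisfy
$$|y(t)-x(t)|\le C'\rho'^{\,t}\,\Gamma_t\,|y-x|,\qquad\rho'<1, \tag{4}$$
and it contains every $y$ for which $\sup_t|\eta_t|$ is small enough. The radius and all constants are uniform. Applying Proposition 1 to the secant matrices from time $0$, we get:

$(*)$ if $y\sim x$ and $\sup_{t\ge0}|y(t)-x(t)|$ is small enough, then $y\in D(x)$.

Fix a small uniform $r$. For $y\in x+V_0(x)^\perp$ close to $x$, the disc $D(y)$ contains a graph $g_y$ over the open ball of radius $2r$ in $V_0(x)$. Let $z\in g_y$. The points of $g_y$ near $z$ are equivalent to $z$, and by (4) and continuity their trajectories stay close to that of $z$. By $(*)$, $g_y$ coincides with $D(z)$ near $z$. Hence $g_y$ is tangent to $V_0$, and two of these graphs that meet are equal.

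By (4), $(*)$ and compactness of the certificates, $g_y$ depends continuously on $y$. By invariance of domain, the graphs $g_y$ are the plaques of a chart. These charts define a foliation, invariant by $(*)$, and (b) holds.

Property (a) follows by integrating (3). For (c), use (a) to reduce to $d(x_k,y_k)\le r/2$, and work in one chart. For (d), a short curve through $x$ tangent to $V_0$ remains short under iteration. So a certificate of $x(\cdot)$ is valid along the whole curve, with margin $\varepsilon/2$. Its length is then $o(\Gamma_t)$, and $(*)$ places it in $D(x)$. ∎

By (b), leaves are complete. Pulling back a chart from a late time, we also obtain:

(e) every compact subset of a leaf lies in a single plaque of some chart, and this plaque is homeomorphic to $\mathbb R^m$.

## III. THE ASYMPTOTIC BEHAVIOR OF PATH-DOMINANT NONLINEAR SYSTEMS

### A. Reduction to dimension $p$

**Theorem 3 (Dominant manifold).** Let (1) be asymptotically linear and path $p$-dominant. Assume one of the following:

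1. $p\le n-2$;
2. $p=1$;
3. $\sup_{i,x}|\det DF_i(x)|<1$.

Then there are $K>0$ and $\rho<1$ with the following property. For every $\sigma\in\mathcal L$, there exist closed $C^1$ submanifolds $\mathcal M(t)\subset\mathbb R^n$, homeomorphic to $\mathbb R^p$, and continuous retractions $\Pi_t:\mathbb R^n\to\mathcal M(t)$, such that
$$F_{\sigma(t)}(\mathcal M(t))=\mathcal M(t+1),\qquad \Pi_{t+1}\circ F_{\sigma(t)}=F_{\sigma(t)}\circ\Pi_t,$$
and every trajectory satisfies
$$|x(t)-\Pi_t(x(t))|\le K\rho^{t-s}(1+|x(s)|),\qquad t\ge s. \tag{5}$$
The manifold $\mathcal M(t)$ is tangent to $H_t$, and the fibers of $\Pi_t$ are the fast leaves. ⌟

Here "closed" means closed as a subset of $\mathbb R^n$. The manifolds $\mathcal M(t)$ take the place of the dominant subspaces of [6]. The sequence $\Pi_t(x(t))$ is itself a trajectory. So every trajectory of (1) is tracked by a trajectory of a $p$-dimensional system.

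The proof will show that $\mathcal M(t)$ consists of the points whose past trajectory $x(s)$ stays at bounded distance from $H_s(\infty)$. We use this description in the next result.

**Corollary 4.**

(i) Under the assumptions of Theorem 3, let $p=1$ and let $\sigma$ have period $\tau$. Then every forward bounded trajectory converges to a $2\tau$-periodic trajectory.

(ii) Let $\dot x=Ax+g(x)$, with $g$ bounded and $C^1$, have a time-one map that satisfies the assumptions of Theorem 3. If $p=1$, every forward bounded solution converges to an equilibrium. If $p=2$, its $\omega$-limit set contains an equilibrium or is a periodic orbit. ⌟

*Proof.* (i) We have $\mathcal M(\tau)=\mathcal M(0)$, and $\Phi_{0,2\tau}$ acts on this line as an increasing homeomorphism. Its bounded orbits converge. Conclude with (5).

(ii) Here $H(\infty)$ is a spectral subspace of $A$, and $x(t+s)=e^{As}x(t)+O(1)$ for $|s|\le1$. So $\mathcal M$ is invariant under the flow. By (5), $x$ and $\Pi(x)$ have the same limit set. Bounded orbits of a flow on a line converge, and the Poincaré–Bendixson theorem holds for continuous flows on a plane [14]. ∎

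For the systems of Example 1, path $2$-dominance thus gives the Poincaré–Bendixson property whenever $n\ge4$. For $n=3$, it suffices that the divergence be bounded above by a negative constant.

### B. A global cross-section

At each time $t$, write $x=(u,v)$ according to the splitting $H_t(\infty)\oplus V_t(\infty)\cong\mathbb R^p\times\mathbb R^m$. The two projections are uniformly bounded. By continuity of $V_t$ at infinity, there is $R$, independent of $\sigma$ and $t$, such that
$$|\delta u|\le|\delta v|\ \text{ on }V_t(x)\quad\text{whenever }|u|\ge R\text{ or }|v|\ge R. \tag{6}$$
Fix $v_0$ with $|v_0|=R$, and put
$$O_t=\{|v|\ge R\},\qquad T_t=\mathbb R^p\times\{v_0\}.$$
We know nothing about the direction of the leaves in the box $\{|u|<R,\ |v|<R\}$. The next result shows that we do not need to.

**Proposition 5.** Under the assumptions of Theorem 3, every leaf meets $T_t$ exactly once. The intersection $\pi_t(x)$ of $T_t$ with the leaf of $x=(u,v)$ satisfies
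$$d(x,\pi_t(x))\le c\,(1+|v|), \tag{7}$$
where $c$ does not depend on $x$, $t$ or $\sigma$. ⌟

We take $t=0$ and omit it from the notation. Outside the box, leaves are locally graphs over $v$. A path in $v$ therefore lifts uniquely to the leaf of a given starting point, for as long as the lift stays outside the box. By (6), lifts cannot escape to infinity. They depend continuously on the starting point, and a liftable homotopy with fixed endpoints does not change their endpoint. All paths in $\{|v|\ge R\}$ can be lifted.

*Proof for $m\ge2$.*

*Step 1: loops in $\{|v|\ge R\}$ lift to loops.* If $m\ge3$, this set is simply connected. If $m=2$, let $(\mu(u),v_0)$ be the endpoint of the lift of the circle $|v|=R$ starting at $(u,v_0)$. We show that the continuous map $\mu$ is the identity.

Its fixed set is closed. It is nonempty: for large $|u|$, a contraction of the circle within the disc $|v|\le R$ can be lifted without entering the box.

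The fixed set is also open. If $\mu(u)=u$, then by (e) the lifted loop lies in one plaque of a chart. Nearby lifts stay in that chart, so each stays in one plaque. Near $(u,v_0)$, the transversal $T$ meets each plaque at most once. Hence nearby lifts close up.

So $\mu$ is the identity. In all cases, $O$ is partitioned into graphs $G_u$ over $\{|v|\ge R\}$, where $G_u$ passes through $(u,v_0)$ and lies in a leaf $W_u$.

*Step 2: the rest of $W_u$ is uniformly bounded.* The frontier of $G_u$ in $W_u$ is the sphere $\partial G_u$ lying over $|v|=R$. This sphere is connected, and by (6) its $d$-diameter is at most a uniform constant $c_1$.

Choose $k$ with $C\rho^kc_1\le r$. By (a), $\Phi_{0,k}(\partial G_u)$ lies in a closed disc $D$ as in (b). Then $\Delta=\Phi_{0,k}^{-1}(D)$ is a closed disc in $W_u$ containing $\partial G_u$. Its $d$-diameter is uniformly bounded, because the inverse Jacobians are bounded.

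By (e), any two points of $W_u\setminus\Delta$ lie, together with $\Delta$, in a plaque homeomorphic to $\mathbb R^m$. An embedded closed disc does not separate $\mathbb R^m$ when $m\ge2$. Hence $W_u\setminus\Delta$ is connected. It meets the unbounded set $G_u$ and avoids its frontier. Therefore
$$W_u=\Delta\cup G_u.$$
Any other graph $G_{u'}$ is unbounded and disjoint from $G_u$, so it cannot lie in $W_u$. Thus $W_u$ meets $T$ once. Moreover, (7) holds on $W_u$, by (6) and the bound on $\Delta$.

*Step 3: there are no other leaves.* The set $U=\bigcup_uW_u$ is the union of the leaves that meet the open set $\{|v|>R\}$, so it is open. Let $x_k\in U$ converge to $x$. By (7), a subsequence of $\pi(x_k)$ converges in $T$. By (c), its limit lies on the leaf of $x$. So $U$ is also closed, and $U=\mathbb R^n$. ∎

*Proof for $m=1$.* Now either $n=2$ or assumption 3 holds. We first show:

$(**)$ every point is within a uniform leaf distance $c_2$ of $O$.

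Let $\ell(\sigma,x)$ be the leaf distance from $x$ to $\{|v|>R\}$. By (d), the continuous line field $V$ is uniquely integrable. Its integral curves therefore depend continuously on $(\sigma,x)$, and $\ell$ is upper semicontinuous.

By (6), the leaf through a point with $|u|\ge4R$ and $|v|\le R$ crosses the slab $\{|v|\le R\}$ within a uniformly bounded length. This has two consequences. First, $\ell$ is finite on every unbounded leaf. Second, $\ell$ is bounded outside a compact subset of $\mathcal L\times\mathbb R^n$, hence on every closed set on which it is finite.

If $n=2$, every leaf is unbounded. Otherwise, the Poincaré–Bendixson theorem would give a closed leaf, which would enclose a singularity of $V$. This proves $(**)$ for $n=2$.

Suppose next that volumes are contracted. Points of $\Phi_{-1,0}(O_{-1})$ lie on unbounded leaves. So they are within a leaf distance $c_3$ of $O_0$, uniformly in $\sigma$. By shift invariance, induction and (a), every point of
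$$E=\textstyle\bigcup_{k\ge0}\Phi_{-k,0}(O_{-k})$$
is within leaf distance $c_2=c_3C/(1-\rho)$ of $O_0$. This is a closed condition, so it suffices to prove that $E$ is dense.

If it is not, some ball has all its backward images inside the slab. Each point of a smaller concentric ball $B$ lies on a leaf arc of a fixed length in the larger ball. By (a), the backward images of these arcs become arbitrarily long, uniformly over $B$. Since they remain in the slab, they eventually avoid $\{|u|\ge4R\}$. The backward images of $B$ thus stay in a bounded set. But their volumes tend to infinity. This contradiction proves $(**)$.

To finish, orient $V$ on $\mathbb R^n$. The complement of the box is connected, so we may assume that $v$ increases along $V$ there. By (e), each leaf $W$ is a line, and it is complete. A component of $W\cap O$ is either a forward half-line lying over $[R,\infty)$ or a backward half-line lying over $(-\infty,-R]$. There is at most one of each kind. By $(**)$, both occur, and they are joined by an arc of length at most $2c_2$. The proposition follows. ∎

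### C. Proof of Theorem 3

Since $F_i(x)-A_ix$ is bounded, (3) gives a uniform constant $c_0$ such that
$$|v(t)|\le C\rho^{t-s}|v(s)|+c_0,\qquad t\ge s. \tag{8}$$
Let $\mathcal M(t)$ be the set of states $x(t)$ for which $\sup_{s\le t}|v(s)|<\infty$. These sets are invariant. By (8), the supremum is at most $c_0$ when it is finite, so they are closed.

*Each leaf meets $\mathcal M(t)$ at most once.* Let $x,y\in\mathcal M(t)$ lie on one leaf. By (7), $d(x(s),y(s))\le2c(1+c_0)$ for all $s\le t$. Apply (a) and let $s\to-\infty$ to get $x=y$.

*Each leaf meets $\mathcal M(t)$.* The closed $C^1$ submanifold $S_k=\Phi_{t-k,t}(T_{t-k})$ meets a given leaf in one point $z_k$. By (8), every trajectory through $S_k$ satisfies
$$|v(s)|\le CR+c_0,\qquad t-k\le s\le t. \tag{9}$$
By (7), the points $z_k$ stay in a compact part of the leaf. By (9), any limit point lies in $\mathcal M(t)$.

*The retraction.* Let $\Pi_t(x)$ be the point of $\mathcal M(t)$ on the leaf of $x=(u,v)$. It commutes with the dynamics, and (7) gives
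$$d(x,\Pi_t(x))\le c\,(2+c_0+|v|).$$
Together with (a), this proves (5). The maps $\Pi_t$ and $\pi_t$ are locally bounded and, by (c), have closed graphs. Hence they are continuous. Their restrictions to $T_t$ and $\mathcal M(t)$ are inverse to each other, so $\mathcal M(t)$ is homeomorphic to $\mathbb R^p$.

*Smoothness.* By (6), $T_{t-k}$ is uniformly transverse to $V_{t-k}$. So the tangent planes of $S_k$ are within $O(\rho^{2k})$ of the continuous plane field $H_t$.

Let $z\in\mathcal M(t)$, and let $z_k\to z$ be as above. For large $k$, the piece of $S_k$ through $z_k$ is a graph of small slope over a fixed disc in $H_t(z)$. A subsequence of these graphs converges uniformly. Their derivatives then converge uniformly too, since their tangent planes approach $H_t$.

The limit is a $C^1$ disc through $z$, tangent to $H_t$. It lies in $\mathcal M(t)$ by (9). By invariance of domain, it is a neighborhood of $z$ in $\mathcal M(t)$. ∎

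**Remark 2.** For $m\ge2$, Proposition 5 needs only (6), boundedness of $DF_i$ and its inverse, and uniform continuity of $DF_i$. Consider a single path-dominant diffeomorphism with this regularity, not necessarily asymptotically linear. Suppose that the forms $P_{q_1}$ of the transitions with *unbounded* guards are nonpositive on a common $p$-plane.

For large $x$, one of these forms is at least $\varepsilon|\cdot|^2$ on $V(x)$. So (6) holds in suitable linear coordinates. By (7) and (a), $\pi$ is injective on every compact invariant set. It conjugates the dynamics there to a restriction of the homeomorphism $\pi\circ F|_T$ of $\mathbb R^p$. ⌟

## IV. THE EXCEPTIONAL DIMENSION

When $m=1$, a leaf has two ends, and Step 2 above breaks down. We show that the theorem then fails as well.

**Theorem 6.** Let $p\ge2$ and $n=p+1$. There is a smooth vector field on $\mathbb R^n$, equal to $(0,\dots,0,-x_n)$ outside a compact set, such that:

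- its time-one map is path $p$-dominant, with a constant rate $\gamma<1$;
- the points whose trajectories are bounded in both time directions form a set with nonempty interior;
- some forward bounded solution has an $\omega$-limit set that contains no equilibrium and is not a periodic orbit. ⌟

By (5), every trajectory bounded in the past would have to lie in $\mathcal M$. So this system has no dominant manifold. Consequently, *the conclusion of Theorem 3 holds for all asymptotically linear path $p$-dominant systems on $\mathbb R^n$ if and only if $p=1$ or $p\le n-2$.*

### A. A test for path-dominance

The following criterion adapts arguments of Mañé [15] and Lewowicz [16]. Let $F$ be a $C^1$ diffeomorphism that is linear outside a compact set, and let $\gamma\in(0,1]$. For $x\in\mathbb R^n\cup\{\infty\}$, put $\eta_k=\gamma^{-k}DF^k(x)\xi$. Let $E^\pm(x)$ be the space of vectors $\xi$ for which $\eta_k$ is bounded as $k\to\pm\infty$.

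**Proposition 7.** Suppose that, for every $x$, we have $\mathbb R^n=E^-(x)\oplus E^+(x)$ with $\dim E^-(x)=p$, and that $\eta_k\to0$ on $E^\pm(x)$ as $k\to\pm\infty$. Then $F$ is path $p$-dominant with rate $\gamma$. ⌟

*Proof.* We claim that there is $N$ such that $\max(|\eta_N|,|\eta_{-N}|)\ge2|\eta_0|$ for all $x$ and $\xi$. Otherwise, for each $N$, take a solution with $|\eta_0|=1$ and $|\eta_{\pm N}|<2$. Let $k_N$ maximize $|\eta_k|$ on $[-N,N]$.

If the maxima have a bounded subsequence, compactness gives a nonzero solution bounded on $\mathbb Z$. If not, then $N-|k_N|\to\infty$, and we get such a solution by recentering at $k_N$ and normalizing. Both cases contradict $E^-\cap E^+=\{0\}$.

Define a bounded form by
$$\xi^\top P(x)\xi=\sum_{k=0}^{N-1}\big(|\eta_{k-N}|^2-|\eta_k|^2\big),$$
and let $w_k=\eta_k^\top P(F^k(x))\eta_k$. The sum telescopes:
$$w_1-w_0=2|\eta_0|^2-|\eta_N|^2-|\eta_{-N}|^2\le-2|\xi|^2.$$
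So $w_k$ decreases strictly along nonzero solutions. It tends to $0$ forward on $E^+$ and backward on $E^-$. Hence $P(x)$ is positive definite on $E^+(x)$ and negative definite on $E^-(x)$. It has the required inertia, and Remark 1 applies. ∎

### B. Proof of Theorem 6

We first take $n=3$ and glue two flows along a torus.

*Step 1: the outer piece.* Use cylindrical coordinates $(r,\theta,v)$, with $\theta\in\mathbb R/\mathbb Z$. Consider
$$\dot r=\chi(v)a(r),\qquad\dot\theta=\chi(v)b(r),\qquad\dot v=h(r,v), \tag{10}$$
with smooth functions chosen as follows:

- $\chi=1$ on $[-1,1]$, and $\chi=0$ for $|v|\ge2$;
- $b=1$ on $[0,2]$, and $b=0$ for $r\ge3$;
- $a(r)=r-1$ near $1$, $a$ has the sign of $r-1$ on $(\frac12,\frac32)$, and $a=0$ elsewhere;
- $h=v$ near $(1,0)$, and $h=-v$ outside the disc of radius $\frac12$ around $(1,0)$;
- $h(1,\cdot)$ has exactly two zeros $v_\pm$ other than $0$, and $\partial_vh(1,v_\pm)<0$.

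The circle $r=1$, $v=0$ is a repelling periodic orbit. Remove a thin open round tube around it, and call the remainder $Y$. The flow enters $Y$ through its boundary torus, which we parametrize by
$$r-1=r_0\cos\psi,\qquad v=r_0\sin\psi.$$

*Step 2: the inner piece.* We use Smale's derived-from-Anosov map [17, Section 8.8]. Let $L$ be the automorphism $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ of the two-torus. Let $(y,s)$ be its unstable and stable coordinates, so that $y$ is multiplied by $e^\alpha=(3+\sqrt5)/2$.

The map $g$ is $L$ followed by a time map of a flow that is supported near $0$, preserves $y$, and fixes the local axis $s=0$ pointwise. Near $0$, $g$ is a diagonal linear source with positive eigenvalues. The complement of the unstable set of $0$ is an infinite, transitive, hyperbolic attractor with stable direction $\partial_s$. It attracts every point other than $0$.

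Suspend $g$, and let $\Lambda$ be the suspended attractor. Near the repelling orbit, the suspension has the form
$$\dot\theta=1,\qquad\dot y=\alpha y,\qquad\dot s=\beta s,\qquad\beta>0.$$
Since $g^*dy=e^\alpha dy$, the suspension flow multiplies a nowhere vanishing one-form $\omega$ by $e^{\alpha t}$. Its kernel is spanned by the flow direction and $\partial_s$. Near the repelling orbit, $\omega=dy-\alpha y\,d\theta$.

Remove a thin open round tube around that orbit, call the compact remainder $Z$, and *reverse time* on $Z$. The flow now leaves $Z$ through its boundary, which we parametrize by
$$y=r_1\sin\psi,\qquad s=r_1\cos\psi.$$
Glue $\partial Z$ to $\partial Y$ by matching $(\theta,\psi)$. Using flow lines as collars, we obtain a smooth vector field $f$ on $Y\cup Z$.

*Step 3: the glued space is $\mathbb R^3$.* The space $Y\cup\{\infty\}$ is a solid torus whose meridians are the $\theta$-circles. The space $Z$ has the homotopy type of the mapping torus of $g$ on the punctured torus.

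Take a base point near $0$ on the unstable ray, which has direction $(\frac{1+\sqrt5}2,1)$. The map $g$ is isotopic to $L$ through maps preserving the germ of this ray. Let $\mathsf a,\mathsf b$ be the straight loops with displacements $(1,0)$ and $(0,1)$. Their images under $L$ have displacements $(2,1)$ and $(1,1)$. Reading the crossings of these segments with the integer grid gives the words $\mathsf{aba}$ and $\mathsf{ab}$.

The stable letter of the mapping torus is the $\theta$-circle through the base point, and attaching the solid torus kills it. Hence
$$\pi_1(Y\cup Z\cup\{\infty\})=\langle\mathsf a,\mathsf b\mid\mathsf a=\mathsf{aba},\ \mathsf b=\mathsf{ab}\rangle=1.$$
A closed simply connected three-manifold is diffeomorphic to $S^3$ [18]. By the disc theorem [19], the diffeomorphism can be chosen to be the identity near $\infty$. So we may regard $f$ as a vector field on $\mathbb R^3$, equal to $(0,0,-v)$ outside a compact set.

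*Step 4: dominance.* Choose
$$0<\lambda<\min\{1,\ \alpha,\ |\partial_vh(1,v_\pm)|\},\qquad\gamma=e^{-\lambda}.$$
We check Proposition 7, weighting variational solutions by $e^{\lambda t}$. It suffices to check one point on each trajectory. The conditions are clear at $\infty$. In each case below, the weighted solutions in $E^\pm$ decay exponentially.

Backward trajectories from $Z$ remain in $Z$ and approach $\Lambda$. Along them, vectors in $\ker\omega$ stay bounded, while all others grow at least like $e^{\alpha|t|}$. Thus
$$E^-=\ker\omega\quad\text{on }Z.$$
On $\Lambda$, the space $E^+$ is the unstable line of the original suspension, which is complementary to $\ker\omega$.

Every trajectory outside $\Lambda$ enters the forward invariant set $Y_1=Y\cap\{|v|\le1\}$. There, the planar motion does not depend on $v$. It is a rigid rotation near the axis, and its variational equation is
$$\delta\dot r=a'(r)\,\delta r,\qquad\delta\dot\theta=b'(r)\,\delta r.$$
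Along planar trajectories, $a'(r(t))$ tends to $0$ or $1$ in each time direction. So nonzero weighted planar variations grow as $t\to+\infty$ and decay as $t\to-\infty$.

Along any half-trajectory contained in $Y_1$, either $r$ tends to a point outside $(\frac12,\frac32)$, or $(r,v)\to(1,v_\pm)$. In both cases $\partial_vh$ has a limit smaller than $-\lambda$. It follows that
$$E^+=\mathbb R\,\partial_v\quad\text{on }Y_1.$$
We must show that $E^-$ is a plane not containing $\partial_v$. There are three possible pasts.

*The trajectory remains in $Y_1$.* Then weighted vertical variations grow in backward time. By variation of constants, each planar variation has exactly one vertical completion that decays, after weighting, as $t\to-\infty$. So $E^-$ is a graph over the horizontal plane.

*The trajectory comes from $|v|>1$.* Until it reaches $|v|=1$, we have $\delta\dot v=-\delta v$. In the remote past, horizontal variations are constant. So $E^-$ is the horizontal plane at the entry point.

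*The trajectory comes from $Z$.* At the gluing torus, the plane spanned by $f$ and $\partial_v$ is the kernel of $dr-(r-1)\,d\theta$. Up to nonzero constants, this form and $\omega$ restrict to the torus as
$$\sin\psi\,d\psi+\cos\psi\,d\theta\qquad\text{and}\qquad\cos\psi\,d\psi-\alpha\sin\psi\,d\theta.$$
Their wedge product is $(\cos^2\psi+\alpha\sin^2\psi)\,d\theta\wedge d\psi\ne0$. This is the transversality used in [13]. The two planes are therefore distinct, and they meet only in $\mathbb Rf$. Since $\dot\theta=1$ in (10) near the torus, $\partial_v$ is not parallel to $f$. So $\partial_v\notin\ker\omega=E^-$.

Proposition 7 now gives path $2$-dominance.

*Step 5: conclusion.* All forward trajectories are bounded, and backward trajectories from $Z$ stay in $Z$. The set $Z$ has nonempty interior. By transitivity, $\Lambda$ is the $\omega$-limit set of one of its points. It contains no equilibrium and is not a periodic orbit. This proves the theorem for $p=2$.

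For $p>2$, take a disc $B\subset\mathbb R^2$ so large that $f=(0,0,-v)$ outside a compact subset of $\operatorname{int}B\times\mathbb R$. Embed $B\times S^{p-2}$ in $\mathbb R^p$. On $B\times S^{p-2}\times\mathbb R$, use $f$ and keep the spherical coordinate constant. Elsewhere, use $(0,\dots,0,-v)$.

Spherical variations are constant, so they add $p-2$ dimensions to $E^-$. Proposition 7 applies again. The sets $Z\times S^{p-2}$ and $\Lambda\times\{\text{point}\}$ give the other two assertions. ∎

**Remark 3.** Append states $\dot w=-w$ to these examples, and use the form $P(x)\oplus I$. For every $p\ge2$ and $n\ge p+2$, this gives a path $p$-dominant diffeomorphism at bounded distance from a linear map. Its bounded bi-infinite trajectories fill a $(p+1)$-dimensional ball. So the condition $DF_i(x)\to A_i$ cannot simply be dropped from Theorem 3. ⌟

## V. CONCLUSIONS

For asymptotically linear switching systems, a global path-complete certificate with rates at most one gives a $p$-dimensional attracting manifold whenever $p=1$ or $p\le n-2$. The cones may depend on both the switching signal and the state. In these dimensions, the inequalities of [6], imposed on Jacobians, therefore support the same conclusions on convergence and oscillations as a constant cone. When $p=n-1\ge2$, a further assumption is necessary, and uniform volume contraction is sufficient.

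The proof uses invertibility of the modes and a certificate on the whole state space. We have not treated noninvertible maps, infinite-dimensional systems, or certificates valid only on a trapping region. Nor have we studied how to choose the guards efficiently, which is the natural next step toward applications.

## REFERENCES

[1] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[2] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. Roy. Soc. Edinburgh A*, vol. 85, 1980.

[3] L. A. Sanchez, "Cones of rank 2 and the Poincaré–Bendixson property for a new class of monotone systems," *J. Differential Equations*, vol. 246, 2009.

[4] S. Zelik, "Inertial manifolds and finite-dimensional reduction for dissipative PDEs," *Proc. Roy. Soc. Edinburgh A*, vol. 144, 2014.

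[5] M. Anikushin, "Inertial manifolds and foliations for asymptotically compact cocycles in Banach spaces," arXiv:2012.03821.

[6] G. O. Berger, F. Forni and R. M. Jungers, "Path-complete $p$-dominant switching linear systems," arXiv:1808.09757, 2018.

[7] G. O. Berger and R. M. Jungers, "$p$-dominant switched linear systems," *Automatica*, vol. 132, 109801, 2021.

[8] G. O. Berger and R. M. Jungers, "Formal methods for computing hyperbolic invariant sets for nonlinear systems," *IEEE Control Syst. Lett.*, vol. 4, 2020.

[9] W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica*, vol. 34, 1998.

[10] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

[11] C. Camacho and A. Lins Neto, *Geometric Theory of Foliations*. Birkhäuser, 1985.

[12] T. Fisher, R. Potrie and M. Sambarino, "Dynamical coherence of partially hyperbolic diffeomorphisms of tori isotopic to Anosov," *Math. Z.*, vol. 278, 2014.

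[13] J. Franks and R. Williams, "Anomalous Anosov flows," in *Global Theory of Dynamical Systems*, Lecture Notes in Math. 819. Springer, 1980.

[14] O. Hájek, *Dynamical Systems in the Plane*. Academic Press, 1968.

[15] R. Mañé, "Quasi-Anosov diffeomorphisms and hyperbolic manifolds," *Trans. Amer. Math. Soc.*, vol. 229, 1977.

[16] J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations*, vol. 38, 1980.

[17] C. Robinson, *Dynamical Systems: Stability, Symbolic Dynamics, and Chaos*, 2nd ed. CRC Press, 1999.

[18] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*. American Mathematical Society, 2007.

[19] R. S. Palais, "Extending diffeomorphisms," *Proc. Amer. Math. Soc.*, vol. 11, 1960.
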